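# Grade of membership analysis for anonymous multi-layer ordinal categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the same $N$ subjects answer $J$ ordinal items, scored $0,\dots,M$, on $L$ occasions (layers), and that the answer sheets carry no names. Each layer then reduces to a contingency table with its own unknown item parameters. We ask whether the mixed memberships of the multi-layer grade of membership model can still be recovered, as an unordered list. They can, and we determine the cost in items and in layers. With $K\ge3$ latent classes and at least $N_0$ pure subjects in each, the number of items needed to recover every membership matrix as $L\to\infty$ is of exact order $1+N/(MN_0)$. A number of items independent of $N$ suffices when $K=2$, and for almost every membership matrix when $K\ge3$. For large panels with a positive fraction of pure subjects, separated class sizes and $L=N^{\gamma}$, the limiting minimax error is of exact order $1/((1+\gamma)JM)$. For such panels, a fixed questionnaire of sufficient length gives consistency if and only if $L$ grows faster than every power of $N$.

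## 1. Introduction

Ordinal questionnaires are often given repeatedly to the same people, such as the students of a school or the staff of a firm. When the questions are sensitive, the answers are collected anonymously. The analyst knows that the respondents are the same each time, but cannot tell which sheets came from the same person.

The grade of membership (GoM) model of Woodbury et al. (1978) describes each subject by weights on $K$ latent classes. Chen and Gu (2024) studied its identifiability and spectral estimation when every class has a pure subject. Qing (2024) introduced a multi-layer version for ordinal responses, with common memberships and unrelated item parameters in different layers. That analysis requires the rows of all layers to be linked. The $L$ matrices can then be placed side by side, so a new layer amounts to $J$ new items.

Anonymity destroys this equivalence, and two lines of work come closest to the resulting problem. The first learns a population of parameters from $t$ Binomial trials per individual (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). Independent sampling reveals only $t$ moments, so without smoothness the error stays of order $1/t$ for any sample size. Repeated tables from a fixed population follow a Poisson multinomial law, which Diakonikolas et al. (2016) learn in total variation. These works have no unknown parameters that change with every table.

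The second line recovers objects observed through unknown transformations. It includes orbit recovery (Bandeira et al., 2023), unlabeled principal component analysis of generic noiseless matrices (Yao et al., 2021), and degree bounds for separating point clouds up to rotation and relabeling (Hordan et al., 2026). Our constraint is different. A short questionnaire limits the degree of an observable polynomial *in each subject*, although its total degree may grow with $N$.

This paper determines, up to constants, the shortest questionnaire that identifies all memberships from anonymous layers. It also gives matching bounds on the error attainable with polynomially many layers. In particular, an anonymous panel passes the $1/t$ barrier, with $t=JM$, even when no item is calibrated and no item parameter is repeated. To our knowledge, this problem has not been studied before.

*Notation.* We write $[m]=\{1,\dots,m\}$, $H'$ for the transpose of $H$, $\lambda_K(H)$ for its $K$-th largest eigenvalue, $e_k$ for the $k$-th standard unit vector, and $\mathbf 1$ for the vector of ones. $W_1$ is the Wasserstein distance for the $l_1$ norm. The letter $C$ denotes positive constants that depend only on $K$ and on the number $\eta$ fixed below.

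Section 2 states the model. Section 3 treats the number of items, and Section 4 the number of layers. Section 5 concludes, and Section 6 contains the proofs.

## 2. Anonymous multi-layer grade of membership model

Fix $K\ge2$, $M\ge2$, a response intensity $\rho\in(0,M]$, and $0<\eta\le1/(32K^2)$. For $1\le N_0\le N/K$, let $\mathcal F(N,N_0)$ be the set of $N\times K$ matrices $\Pi$ whose rows $\pi_1,\dots,\pi_N$ are probability vectors, with each $e_k$ occurring at least $N_0$ times. A subject whose row is some $e_k$ is called pure.

**Definition 1.** Given item parameter matrices $\Theta_l=\rho B_l$, the responses are independent and
$$R_l(i,j)\sim\mathrm{Binomial}\big(M,(\Pi\Theta_l')(i,j)/M\big),\qquad i\in[N],\ j\in[J],\ l\in[L].$$
For each layer we observe only its *table*, the multiset of rows of $R_l$.

Apart from the last sentence, this is the model of Qing (2024). We require each layer to distinguish the classes.

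**Assumption 1.** Every $B_l$ lies in $\mathcal B=\{B\in[0,1]^{J\times K}:\lambda_K(B'B)\ge\eta J\}$.

The $B_l$ are otherwise arbitrary and unknown. For $J\ge K$, the set $\mathcal B$ contains the matrix $B^\circ$ whose rows cycle through the vectors $\frac12\mathbf 1+\frac14e_k$.

Since neither subjects nor classes have names, we use the loss
$$d(\Pi,\tilde\Pi)=\min_{\sigma,\mathcal P}\frac1N\sum_{i}\|\pi_{\sigma(i)}-\mathcal P\tilde\pi_i\|_1,$$
where $\sigma$ permutes $[N]$ and $\mathcal P$ is a $K\times K$ permutation matrix. The minimax risk over a class $\mathcal F$ is
$$\mathfrak R(\mathcal F)=\inf_{\hat\Pi}\ \sup_{\Pi\in\mathcal F,\ B_1,\dots,B_L\in\mathcal B}\mathbb E\,d(\hat\Pi,\Pi).$$

**Example 1.** Let $p_i$ be the probability that subject $i$ gives the top answer to some item. It has degree $M$ in $\pi_i$. The number of top answers has variance $\sum_ip_i-\sum_ip_i^2$, which involves moments of order $2M$. For a fresh independent sample, the variance would depend only on the mean of the $p_i$. The difficulty is to extract this extra information when the item parameters change with every layer.

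## 3. Minimum distance method and its theoretical guarantees

### 3.1 Minimum distance method

Let $X$ be an $N\times K$ matrix with rows $x_i$. We call the indices $i$ *positions*.

- For a $K$-tuple $F$ of positions, the *bracket* $\langle F\rangle$ is the determinant of the corresponding rows. We write $\langle F;k\to i\rangle$ when the $k$-th position of $F$ is replaced by $i$.
- A *bracket polynomial* of *weight* $a$ and *load* at most $c$ is a linear combination of products of $a$ brackets, where each product uses every position at most $c$ times.
- A *placement* of $\Pi$ is one of its $N!$ row permutations. It is *proper* for a graph on $[N]$ if adjacent positions carry different rows.

Set $b=\lfloor\eta J/(4K^2)\rfloor$ and $c_*=\lfloor b\lfloor M/2\rfloor/(2K)\rfloor$. Then $c_*\ge JM/C$ once $J\ge C$.

**Lemma 1.** *Suppose $c_*\ge1$. Let $Q$ be a bracket polynomial of even weight $2a$ and load at most $c_*$, and let $\mathcal G$ be a graph of maximum degree at most $c_*$. There is a function $T$ of one table such that, for all $\Pi$ and $B\in\mathcal B$,*
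$$\mathbb E_{\Pi,B}T=\frac1{N!}\sum_{\text{placements }X}Q(X)\,\omega(X,B).$$
*The function $\omega\ge0$ is determined by $a$ and $\mathcal G$, and is positive exactly when $X$ is proper. If $\mathcal G$ has no edges, $\omega$ is a continuous function of $B$ alone.*

We say that two membership matrices are *separated at level $c$* if there are a graph of maximum degree at most $c$ and a bracket polynomial $Q$ of load at most $c$, such that $Q$ vanishes at all proper placements of one matrix and is nonzero at some proper placement of the other.

Below, "almost every $\Pi$" means that $N_0$ copies of each $e_k$ are fixed and the other rows range over the simplex with Lebesgue measure.

**Proposition 1 (Identifiability).** *Let $\Pi,\tilde\Pi\in\mathcal F(N,N_0)$ satisfy $d(\Pi,\tilde\Pi)>0$. They are separated*

1. *at level $2(K+1)!\,N/N_0$;*
2. *at level $6$, if $K=2$;*
3. *at a level depending only on $K$, for almost every $\Pi$ and every such $\tilde\Pi$.*

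Let $P_{\Pi,B}$ be the law of one table, viewed as a finite probability vector. Let $\mathcal M(\Pi)$ be the convex hull of $\{P_{\Pi,B}:B\in\mathcal B\}$. If two matrices are separated at level $c_*/2$, Lemma 1 applied to $Q^2$ gives a statistic with mean zero on one hull and positive mean on the other. The hulls are therefore disjoint, which suggests the following estimator.

**Algorithm 1.**

1. Compute the empirical distribution $\hat P$ of the $L$ tables.
2. Return a matrix $\hat\Pi\in\mathcal F(N,N_0)$ that minimizes the Euclidean distance from $\hat P$ to $\mathcal M(\hat\Pi)$.

### 3.2 Consistency results

In this subsection only $L$ grows. Let $J^*$ be the least integer $J_0\ge K$ such that $\mathfrak R(\mathcal F(N,N_0))\to0$ for every $J\ge J_0$.

**Theorem 1.** *If $K\ge3$, then*
$$\frac1C\Big(1+\frac N{MN_0}\Big)\le J^*\le C\Big(1+\frac N{MN_0}\Big).$$
*If $K=2$, then $J^*\le C$ for all $N$ and $N_0$. When $J$ exceeds the relevant upper bound, Algorithm 1 has maximum risk $O(L^{-\alpha})$ for some $\alpha>0$.*

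Thus, for $K\ge3$ and fixed $M$, a questionnaire of bounded length recovers every membership matrix exactly when $N_0/N$ is bounded away from zero. The obstruction is geometric. If the mixed subjects form a regular polygon, too few pure subjects cannot reveal how the polygon is rotated. Such failures are exceptional.

**Theorem 2.** *Let $J\ge C$. For all $N$ and $N_0$ and almost every $\Pi\in\mathcal F(N,N_0)$, Algorithm 1 satisfies $\mathbb E\,d(\hat\Pi,\Pi)=O(L^{-\alpha})$ for some $\alpha>0$, uniformly over $B_1,\dots,B_L\in\mathcal B$.*

In both theorems, $\alpha$ and the implied constant may depend on all quantities held fixed.

## 4. The number of layers

We now let $N$ grow, with $J$, $M$ and $\rho$ fixed. Write $\bar\pi=N^{-1}\sum_i\pi_i$, and let $\mathcal F_N$ be the class defined by the following condition.

**Condition 1.** Each class has at least $\eta N$ pure subjects, and $|\bar\pi(k)-\bar\pi(k')|\ge\eta$ for $k\ne k'$.

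**Theorem 3.** *Let $J\ge C$. Along any sequence with $N\to\infty$ and $\log L/\log N\to\gamma\in[0,\infty)$,*
$$\frac1{C(1+\gamma)JM}\le\liminf\mathfrak R(\mathcal F_N)\le\limsup\mathfrak R(\mathcal F_N)\le\frac C{(1+\gamma)JM}.$$
*The lower bound holds even when all layers have the same known item parameters. Consequently, $\mathfrak R(\mathcal F_N)\to0$ if and only if $\log L/\log N\to\infty$.*

Linked layers provide $JL$ items, whereas anonymous layers are worth only about $J(1+\log L/\log N)$ items for this task. Ignorance of all $JKL$ item parameters costs at most a constant factor in the limiting error.

## 5. Conclusion

Anonymous layers determine the whole list of mixed memberships. For $K\ge3$, the required questionnaire length is governed by the number of subjects per pure subject, while the error in large panels is governed by $\log L/\log N$.

These results describe statistical limits. We do not claim that the estimators are computationally practical, and we have not optimized the dependence on $K$. The upper bounds use $M\ge2$, and that of Theorem 3 uses separated class sizes. We leave open whether these two restrictions can be removed.

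## 6. Supplementary Materials

### 6.1 Proof of Lemma 1

Deleting fewer than $2bK$ rows of $B\in\mathcal B$ lowers $\lambda_K(B'B)$ by at most $2bK^2\le\eta J/2$. Hence $B$ contains $2b$ disjoint nonsingular blocks of $K$ rows. Their location is unknown, so consider any ordered choice of disjoint blocks $B^{(1)},\dots,B^{(2b)}$. Put $q=b\lfloor M/2\rfloor$.

In each product occurring in $Q$, group the brackets into $a$ pairs. Call two pairs adjacent if they share a position. This graph has maximum degree less than $2Kc_*\le q$. By Hajnal and Szemerédi (1970), such a graph has a proper $q$-coloring whose class sizes differ by at most one.

Order the colors by size and give $\lfloor M/2\rfloor$ of them to each block $\beta\in[b]$. The number $a_\beta$ of pairs given to block $\beta$ depends only on $a$. In these pairs, replace every $x_i$ by $B^{(\beta)}x_i$. This multiplies $Q$ by $\prod_{\beta\le b}\det(B^{(\beta)})^{2a_\beta}$.

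Next, color the edges of $\mathcal G$ greedily with $q\ge2c_*$ colors, so that each color is a matching. Give $\lfloor M/2\rfloor$ colors to each of the other $b$ blocks. For each edge $uv$, multiply by $\|B^{(\beta)}(x_u-x_v)\|_2^2$, where $\beta$ is its block.

The result is a polynomial of degree at most $M$ in each entry of $XB'$. For $m\le M$, the $m$-th power of an entry is estimated without bias by $(M/\rho)^m\binom Rm/\binom Mm$, where $R$ is the corresponding response. By independence, the whole polynomial has an unbiased estimator. Sum it over all choices of blocks and average over the orderings of the answer sheets to obtain $T$.

The resulting $\omega$ is a sum of nonnegative terms. All of them vanish if $X$ is improper. If $X$ is proper, a choice of nonsingular blocks gives a positive term. ∎

### 6.2 Proof of Proposition 1, part 1

Put $\tau=N/N_0\ge K$. Let $n_v$ be the multiplicity of a row $v$ of $\Pi$, and call $v$ *frequent* if $n_v\ge N_0$. There are at most $\tau$ distinct frequent rows. Define
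$$z(\Pi)=\sum_v\min(n_v,N_0-1),\qquad h_\Pi(y_1,\dots,y_k)=\det\big(y_i'(\Pi'\Pi)^{-1}y_j\big)_{i,j\le k}.$$
Let $\mathbf h(\Pi)$ be the lexicographic maximum of $\big(h_\Pi(y_1,\dots,y_k)\big)_{k\in[K]}$ over $K$-tuples of rows. We need the following fact.

> (∗) If rows $y_1,\dots,y_k$ attain the first $k$ entries of $\mathbf h(\Pi)$, they are distinct standard unit vectors.

This is the principle of the successive projection algorithm (Araújo et al., 2001; Gillis and Vavasis, 2014). By induction, $y_k$ maximizes the distance from the span of $k-1$ distinct standard unit vectors, in the inner product given by $(\Pi'\Pi)^{-1}$. The remaining standard unit vectors have linearly independent projections onto the orthogonal complement. The maximum over the simplex is therefore attained only among them.

By symmetry, assume that $(z(\Pi),\mathbf h(\Pi))\le(z(\tilde\Pi),\mathbf h(\tilde\Pi))$ lexicographically. Relabel the classes of $\tilde\Pi$ so that $(e_1,\dots,e_K)$ attains $\mathbf h(\tilde\Pi)=(\tilde h_1,\dots,\tilde h_K)$. Relabeling changes bracket polynomials by at most a sign.

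**Step 1: a graph that forces $N_0$ identical tuples.** List $\min(\tilde n_v,N_0-1)$ positions of each distinct row $v$ of $\tilde\Pi$, with equal rows consecutive. Deal the list cyclically into groups $\Gamma_1,\dots,\Gamma_{N_0-1}$. There are no groups if $N_0=1$.

Each group has at most $3\tau$ positions, and its rows in $\tilde\Pi$ are distinct. The group $\Gamma_t$ has exactly one position $u_{tk}$ carrying $e_k$. Choose also an ungrouped position $u_{0k}$ carrying $e_k$, and put $F_t=(u_{t1},\dots,u_{tK})$ for $0\le t<N_0$.

Let $\mathcal G$ join all pairs within each group, and join $u_{t-1,k}$ to every position of $\Gamma_t$ except $u_{tk}$. Its maximum degree is at most $7\tau$, and $\tilde\Pi$ is proper for it.

Suppose that $X$ is a proper placement of $\Pi$. A row $v$ occupies at most $\min(n_v,N_0-1)$ grouped positions. There are $z(\tilde\Pi)\ge z(\Pi)$ grouped positions, so equality holds for every $v$. In particular $z(\Pi)=z(\tilde\Pi)$, and hence $\mathbf h(\Pi)\le\mathbf h(\tilde\Pi)$.

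The row at the ungrouped position $u_{0k}$ must then be frequent and occur in every group. Properness forces it to occupy $u_{1k}$, then $u_{2k}$, and so on. Thus all the $F_t$ carry the same tuple $(y_1,\dots,y_K)$ of frequent rows.

**Step 2: a polynomial that forces this tuple to be pure.** For $0\le k\le K$, let $g_k=\sum_I\langle I\rangle^2$, summed over the $K$-subsets $I$ that contain $u_{01},\dots,u_{0k}$. Each $g_k$ has weight 2 and load 2. The Cauchy–Binet formula gives
$$\sum_I\langle I\rangle^2\prod_{i\in I}(1+s_i)=\det(X'X)\det\big(I_{N\times N}+\mathrm{diag}(s)X(X'X)^{-1}X'\big).$$
Comparing coefficients shows that $g_k(X)/g_0(X)=h_\Pi(y_1,\dots,y_k)$. Likewise $g_k(\tilde\Pi)/g_0(\tilde\Pi)=\tilde h_k$.

Let $\mathcal A_k$ be the set of values of $h_\Pi$ on tuples made of $k-1$ distinct standard unit vectors followed by a frequent row. Then $|\mathcal A_k|\le K!\,\tau$. The polynomial
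$$Q_1=\prod_{k\in[K]}\ \prod_{a\in\mathcal A_k\setminus\{\tilde h_k\}}(g_k-ag_0)$$
has load at most $2K\cdot K!\,\tau$, and $Q_1(\tilde\Pi)\ne0$.

Suppose that $X$ is proper and $Q_1(X)\neq0$. Assume inductively that $y_1,\dots,y_{k-1}$ are distinct standard unit vectors with successive values $\tilde h_1,\dots,\tilde h_{k-1}$. The next value lies in $\mathcal A_k$, so it equals $\tilde h_k$. Since $\mathbf h(\Pi)\le\mathbf h(\tilde\Pi)$, these $k$ values are the first $k$ entries of $\mathbf h(\Pi)$, and (∗) continues the induction. Hence $(y_1,\dots,y_K)$ is an ordering of $e_1,\dots,e_K$.

**Step 3: reading the memberships.** Consider the Chow form $f_\Pi(\xi)=\prod_i\xi'\pi_i$. It determines the multiset of rows, by unique factorization and because each row sums to one. Since $d(\Pi,\tilde\Pi)>0$, some $\xi$ satisfies $f_{\Pi\mathcal P}(\xi)\ne f_{\tilde\Pi}(\xi)$ for all $\mathcal P$.

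Assign to each position $i$ a tuple $F_{t(i)}$, using each tuple at most $\lceil\tau\rceil$ times. Put
$$Q_2=\prod_{\mathcal P}\Big(\prod_{i}\sum_k\xi(k)\langle F_{t(i)};k\to i\rangle-f_{\Pi\mathcal P}(\xi)\prod_i\langle F_{t(i)}\rangle\Big).$$
Its load is at most $2K!\,\tau$. By Cramer's rule, $Q_2(\tilde\Pi)\ne0$, while one factor vanishes at each placement of $\Pi$ that survived Steps 1 and 2. Therefore $\mathcal G$ and $Q_1Q_2$ separate the two matrices at level $2(K+1)!\,\tau$. ∎

### 6.3 Proof of Proposition 1, parts 2 and 3

Here we use only the graph with no edges. Suppose that $\Pi$ and $\tilde\Pi$ are not separated at level $c$. Two linear functionals with the same kernel are proportional. Hence there are numbers $t_n\ne0$ such that
$$Q(\tilde\Pi)=t_nQ(\Pi)\tag{6.1}$$
for every bracket polynomial $Q$ of weight $n$ and load at most $c$ that is symmetric in the rows. We show that this forces $d(\Pi,\tilde\Pi)=0$.

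**Part 2.** Identify each row with its first coordinate, so that $\langle i,j\rangle=x_i-x_j$. For $1\le k\le N/2$ put
$$A_k=\sum_{i_1,\dots,i_{2k}\text{ distinct}}\ \prod_{s=1}^k(x_{i_{2s-1}}-x_{i_{2s}})^2,\qquad A_k^+=\mathcal DA_k,$$
where $\mathcal D=\sum_i(x_i-\bar x)^2\partial_i$. These are versions of the classical protomorphs of a binary form (Elliott, 1895). We have $\mathcal D(x_i-x_j)=(x_i-x_j)(x_i+x_j-2\bar x)$. So $A_k^+$ has weight $2k+1$ and load 3, and it vanishes whenever $A_k$ does.

Let $p_n=\sum_i(x_i-\bar x)^n$. Then $A_k$ equals $\alpha_kp_{2k}$ plus a polynomial in lower power sums. To see that $\alpha_k\ne0$, expand the squares. A term with $j$ cross products has sign $(-1)^j$ and involves $k+j$ variables. By inclusion–exclusion, its monomial summed over distinct indices contains $p_{2k}$ with sign $(-1)^{k+j-1}$. All contributions therefore have the same sign.

Since $\mathcal Dp_n=np_{n+1}-np_2p_{n-1}/N$, the polynomial $A_k^+$ equals $2k\alpha_kp_{2k+1}$ plus a polynomial in lower power sums. Thus the $A_k$ and $A_k^+$ determine $p_2,\dots,p_N$, and hence the multiset up to translation.

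Apply (6.1) with $c=6$. Both configurations have $A_1>0$, so we may rescale the second to make $t_2=1$. If $k\ge2$ and $A_k(\Pi)>0$, then $A_1A_{k-1}$ is positive at $\Pi$, and induction gives $t_{2k}=t_2t_{2k-2}=1$.

If $A_j^+$ and $A_k^+$ are nonzero at $\Pi$, compare $A_j^+A_k^+$ with $A_1A_jA_k$. They have the same weight, so $t_{2j+1}t_{2k+1}=1$, including when $j=k$. All the relevant odd factors therefore equal one common sign.

It follows that the two multisets are affine images of each other. Both have minimum 0 and maximum 1, so $d(\Pi,\tilde\Pi)=0$.

**Part 3.** By part 1 we may assume $N>2K^2N_0$. Put $m=\lceil N/(2K)\rceil\ge N_0$. Our family then contains a matrix $\Pi^\circ$ with only pure rows, whose class sizes $n_k$ are distinct and at least $m$. Let $k(i)$ be the class of position $i$, and choose disjoint tuples $F_1,\dots,F_m$ carrying $(e_1,\dots,e_K)$.

Set $t(i)=1$ on $F_1$ and $t(i)=t$ on $F_{t+1}$. Spread the other positions evenly over $[m]$. The polynomial
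$$\Omega=\prod_i\langle F_{t(i)};k(i)\to i\rangle$$
has load at most $4K+1$. If it is nonzero at a placement $X$ of $\Pi^\circ$, induction along the tuples gives $X=\Pi^\circ\mathcal P$. The class sizes are distinct, so $X=\Pi^\circ$. Hence the symmetrization
$$(\mathsf SP)(\Pi)=\frac1{\prod_kn_k!}\sum_{\text{placements }X\text{ of }\Pi}\Omega(X)P(X)$$
satisfies $(\mathsf SP)(\Pi^\circ)=P(\Pi^\circ)$ for every polynomial $P$.

Choose $s_1,\dots,s_N\in[m]$, using each value at most $2K$ times. For nondecreasing $\kappa\in[K]^N$ define
$$V=\mathsf S\big(x_{F_1(1)},\dots,x_{F_1(K)}\big),\quad v_\kappa=\mathsf S\prod_{j}x_{F_{s_j}(\kappa_j)},\quad w_\kappa=\mathsf S\prod_j\langle F_{s_j};\kappa_j\to\cdot\,\rangle,\quad f=\prod_ix_i.$$
Here $V$ is a $K\times K$ matrix with the indicated columns. The products $v_\kappa$ and $f$ lie in $\mathrm{Sym}^N\mathbb R^K$, and $w_\kappa$ lies in its dual. At $\Pi^\circ$, $V$ is the identity and $(v_\kappa)$ and $(w_\kappa)$ are monomial bases. A nonzero polynomial vanishes only on a null set, so for almost every $\Pi$ the matrix $V$ is invertible and both families are bases. Fix such a $\Pi$.

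For a $K\times K$ matrix $A$, let $\partial_A$ be its action on $\mathrm{Sym}^N\mathbb R^K$ by the product rule. Consider
$$\det V,\qquad w_\kappa(f),\qquad w_\kappa\big(\partial_{VA\,\mathrm{adj}(V)}\,v_\lambda\big).$$
On expansion, every empty slot of a bracket is filled by a row. So these are symmetric bracket polynomials, with one weight for each of the three types. Each involves at most $K+2$ symmetrizations and has load $O(K^2)$. Apply (6.1) at this level, using tildes for values at $\tilde\Pi$.

First, $\tilde V$ is invertible. Replace the two lists of rows by $V^{-1}\pi_i$ and $\tilde V^{-1}\tilde\pi_i$. This preserves (6.1), with new factors $t_n$, and makes $V$ and $\tilde V$ scalar. Writing the families as matrices, we obtain
$$\tilde{\mathbf w}\,\partial_A\tilde{\mathbf v}=t\,\mathbf w\,\partial_A\mathbf v\quad\text{for all }A,\qquad\tilde{\mathbf w}\tilde f=t^*\mathbf wf,$$
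with $t,t^*\ne0$. Taking $A$ to be the identity shows that $\tilde{\mathbf w}$ and $\tilde{\mathbf v}$ are invertible. Eliminating $\tilde{\mathbf v}$ then shows that $\mathbf w^{-1}\tilde{\mathbf w}$ commutes with every $\partial_A$. The representation $\mathrm{Sym}^N\mathbb C^K$ is irreducible, so this matrix is scalar by Schur's lemma. Hence $\tilde f$ is proportional to $f$.

The original $V$ satisfied $\mathbf 1'V=(\mathsf S1)\mathbf 1'$, so the transformed rows of $\Pi$ have a common nonzero coordinate sum. The same holds for $\tilde\Pi$. By unique factorization, the two transformed multisets agree up to one scalar. Thus an invertible linear map carries the rows of $\Pi$ onto those of $\tilde\Pi$. It preserves their convex hull, the simplex, and is therefore a permutation matrix. ∎

### 6.4 Proofs of Theorems 1 and 2

**Upper bounds.** Let $\delta(\Pi,\tilde\Pi)$ be the distance between the compact sets $\mathcal M(\Pi)$ and $\mathcal M(\tilde\Pi)$. Both $\delta$ and $d$ are continuous and semialgebraic; for $\delta$ this follows from the Carathéodory and Tarski–Seidenberg theorems. Under the stated bounds on $J$, Lemma 1 and Proposition 1 show that $\delta=0$ implies $d=0$.

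For such functions on a compact semialgebraic set, the Łojasiewicz inequality gives $d^n\le A\delta$ for some integer $n\ge1$ and some $A>0$ (Bochnak et al., 1998, Corollary 2.6.7). We apply it on $\mathcal F(N,N_0)^2$ for Theorem 1, and with $\Pi$ fixed for Theorem 2.

Since $\mathbb E\hat P\in\mathcal M(\Pi)$, we have $\delta(\Pi,\hat\Pi)\le2\|\hat P-\mathbb E\hat P\|_2$. Independence of the layers gives $\mathbb E\|\hat P-\mathbb E\hat P\|_2^2\le1/L$. The risk is therefore $O(L^{-1/(2n)})$.

**Lower bound.** Let $K\ge3$, and suppose that $p=N-KN_0>3N_0JM$. Let $g_\phi$ rotate the first three coordinates by the angle $\phi$ about $(1,1,1)$ and fix the others. Let $\Pi_\phi$ consist of $N_0$ copies of each $e_k$ and the $p$ probability vectors
$$g_{\phi+2\pi i/p}\,(\tfrac12,\tfrac14,\tfrac14,0,\dots,0)',\qquad i\in[p].$$
Take $B_l=B^\circ g_{\psi_l}'\in\mathcal B$, with independent uniform angles $\psi_l$.

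Given the angle $\psi$, the probability of any table of the pure subjects is a trigonometric polynomial in $\psi$ of degree at most $3N_0JM$. The probability of any table of the mixed subjects is a function of $\phi-\psi$ with period $2\pi/p$. The only frequency common to the two is zero. After averaging over $\psi$, the law of the full table is therefore independent of $\phi$.

Choose $\phi$ with $d(\Pi_0,\Pi_\phi)>0$. For every $L$, the minimax risk is at least half this distance. Hence $J^*\ge\max\{K,(N-KN_0)/(3MN_0)\}$, which proves the claim. ∎

### 6.5 Proof of Theorem 3

We use the following fact twice.

> (∗∗) If the columns of a $K\times K$ matrix are probability vectors and its determinant has absolute value at least $1-\epsilon$, it is within $C\epsilon$ of a permutation matrix.

Indeed, Hadamard's inequality gives $\|x\|_\infty\ge\|x\|_2^2\ge(1-\epsilon)^2$ for each column $x$. For small $\epsilon$, the determinant forces the nearby standard unit vectors to be distinct.

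**Step 1: canonical coordinates.** Let $\nu$ be the empirical distribution of the rows of $\Pi\in\mathcal F_N$. Take a $K$-tuple $F$ and further distinct positions $u,v_1,\dots,v_{K-1}$. For an integer $s\ge K$ define
$$\ell_j=\langle F\rangle^{2s-j}\sum_k\langle F;k\to u\rangle\prod_{m<j}\langle F;k\to v_m\rangle,\qquad j\in[K].$$
Each $\ell_j$ has weight $2s$ and is linear in $x_u$. Integrating all positions except $u$ independently against $\nu$ turns the vector $\ell$ into $D_\nu A_\nu x_u$, where $D_\nu=\int\langle F\rangle^{2s}d\nu^K\ge\eta^K$. This defines the matrix $A_\nu$.

If $F$ carries a permutation matrix, integrating $\ell_j$ over the $v_m$ gives $\sum_k\bar\pi(k)^{j-1}x_u(k)$. Tuples with $|\langle F\rangle|\le1-\epsilon$ contribute at most $K(1-\epsilon)^{2s-K}$. By (∗∗), as $s\to\infty$ the matrix $A_\nu$ tends to the Vandermonde matrix $(\bar\pi(k)^{j-1})_{j,k}$, uniformly in $N$ and $\Pi\in\mathcal F_N$. By Condition 1, we can fix $s=s(K,\eta)$ so that $A_\nu$ and $A_\nu^{-1}$ have norms at most $C$. Take $J$ large enough that $c_*\ge4s+2$.

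Let $\mu$ be the law of $y=A_\nu x$ when $x\sim\nu$. Since rows sum to one, $\ell_1=\langle F\rangle^{2s}$ and $y(1)=1$. We restrict $\lambda$ to a small ball about $e_1$, on which $\lambda'y\in[\frac12,2]$, and put $\mu_n(\lambda)=\int(\lambda'y)^nd\mu$.

**Step 2: high moments from low loads.** Let the *star* $H_{\lambda,m}$ be the product of $m$ copies of $\lambda'\ell$ that share the center $u$ and have otherwise disjoint positions. Its mean under independent sampling is $D_\nu^m\mu_m(\lambda)$.

Given $n$, put $r=\lceil n/c_*\rceil$ and split $n=m_1+\dots+m_r$ as evenly as possible. Then $m_j\le c_*$, and $m_j>2s$ if $r\ge2$. For $S\subseteq[r]$, let $U_S$ be the average over placements of
$$\prod_{j\in S}H_{\lambda,m_j}\prod_{j\notin S}H_{e_1,m_j},$$
where the $r$ stars use disjoint positions. All these polynomials have weight $2sn$ and load at most $c_*$. Define
$$\Lambda_{n,\lambda}=N^{r-1}\sum_{S\subseteq[r]}(-1)^{r-|S|}\log U_S.$$

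**Lemma 2.** *Fix $n$. Uniformly over $\mathcal F_N$, we have $\Lambda_{n,\lambda}=\log\mu_n(\lambda)+O(1/N)$ if $r=1$. If $r\ge2$, then*
$$\Lambda_{n,\lambda}=(-1)^{r-1}(r-1)!\,\frac{\mu_n(\lambda)}{\prod_j\mu_{m_j}(\lambda)}+\Phi_{n,\lambda}+O(1/N),$$
*where $\Phi_{n,\lambda}$ is a Lipschitz function, not depending on $N$, of the moments of $\mu$ of order less than $n$.*

*Proof.* A factor common to all $U_S$ cancels, so we may replace the rows by $A_\nu\pi_i$. Draw a subject $i_u$ independently and uniformly for each position $u$ of the stars. Let $Z_S$ be the mean of the product of the stars times $\prod_{u<v}(1-1_{\{i_u=i_v\}})$. Then $Z_S$ is a common multiple of $U_S$, and may replace it. The case $r=1$ is immediate, so let $r\ge2$.

We first show that $\Lambda_{n,\lambda}=O(1)$, by the Mayer cluster expansion (Ruelle, 1969). Absorb into each star the indicators between its own positions, and call its mean $z_j$. For large $N$ these means are bounded away from zero. Expanding the remaining indicators and grouping the stars into connected components gives
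$$Z_S=\prod_jz_j\sum_{\text{partitions of }[r]}\ \prod_{\text{parts }G,\ |G|\ge2}\zeta_G.$$
Here $\zeta_G=O(N^{1-|G|})$, and $\zeta_G$ depends on $S$ only through $S\cap G$.

Expand the logarithm of the sum as a power series in the $\zeta_G$. The sum factorizes if all $\zeta_G$ crossing a bipartition of $[r]$ are set to zero. Hence only monomials whose sets $G$ form a connected hypergraph occur. Those that miss an element of $[r]$ cancel in the alternating sum over $S$, as do the terms $\log z_j$. Every other monomial has $\sum(|G|-1)\ge r-1$. Thus $\Lambda_{n,\lambda}=O(1)$.

Next, Möbius inversion over the partitions $\mathcal Q$ of the positions gives
$$Z_S=\sum_{\mathcal Q}E_{S,\mathcal Q}\prod_{G\in\mathcal Q}(-1/N)^{|G|-1}(|G|-1)!.$$
Here $E_{S,\mathcal Q}$ is the mean of the product of the stars when each part receives one independent draw from $\mu$. It is a polynomial in the moments of $\mu$. The term of order zero is $D_\mu^n\prod_{j\in S}\mu_{m_j}(\lambda)$, which is bounded away from zero because $D_\mu=\det(A_\nu)^{2s}D_\nu$.

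Taylor expansion now yields
$$N^{1-r}\Lambda_{n,\lambda}=\sum_{k<r}N^{-k}\Phi_k(\mu)+O(N^{-r}),$$
where each $\Phi_k$ is a fixed rational function of the moments, with denominator bounded away from zero. Replicating all rows increases $N$ without changing $\mu$. So the bound $\Lambda_{n,\lambda}=O(1)$ forces $\Phi_k(\mu)=0$ for $k<r-1$.

Only partitions with $\sum_G(|G|-1)\le r-1$ enter $\Phi_{r-1}$, and their parts have at most $r$ positions. The product of the stars has degree at most $m_j$ in the center of star $j\in S$, and does not depend on the other centers. Its degree in any other position is at most $2s<\min_jm_j$.

A moment of order $n$ or more can therefore arise only when $S=[r]$, the $r$ centers form one part, and all other parts are singletons. In that case $E_{S,\mathcal Q}=D_\mu^n\mu_n(\lambda)$. This term enters $\Phi_{r-1}$ linearly and gives the displayed expression. ∎

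**Step 3: the upper bound.** Put $r_*=\lfloor1+\gamma/2\rfloor\ge(1+\gamma)/3$ and $n_*=r_*c_*$. Let $n$ range over $[n_*]$, and let $\lambda$ range over a finite set on which no nonzero polynomial of degree at most $n_*$ vanishes identically.

Average the statistic of Lemma 1 over the layers. Its mean is $\bar\omega U_S$, where $\bar\omega$ does not depend on $S$ and is bounded away from zero by compactness of $\mathcal B$. The polynomial uses a bounded number of positions, so changing one answer sheet changes the statistic of its layer by $O(1/N)$. By the Efron–Stein inequality, the average has variance $O(1/(NL))$. The factor $\bar\omega$ cancels in the plug-in estimator $\hat\Lambda$. Hence, uniformly in the parameters,
$$\hat\Lambda_{n,\lambda}-\Lambda_{n,\lambda}=O_P\big(N^{r_*-1}(NL)^{-1/2}\big)=o_P(1).$$

Let $\hat\Pi\in\mathcal F_N$ minimize $\max_{n,\lambda}|\hat\Lambda_{n,\lambda}-\Lambda_{n,\lambda}(\hat\Pi)|$, and choose it arbitrarily if a logarithm is undefined. By Lemma 2 and induction on $n$, the moments of $\hat\mu$ and $\mu$ up to order $n_*$ differ by $o_P(1)$.

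By the multivariate Jackson theorem (Bagby et al., 2002), a 1-Lipschitz function on a fixed cube is uniformly within $C/n_*$ of a polynomial of degree $n_*$. Hence
$$\epsilon:=W_1(\mu,\hat\mu)\le C/n_*+o_P(1).$$

Put $g=A_\nu^{-1}A_{\hat\nu}$. Both $W_1(\nu,g\hat\nu)$ and $W_1(g^{-1}\nu,\hat\nu)$ are at most $C\epsilon$. Each $e_k$ has mass at least $\eta$ under $\nu$ and $\hat\nu$, so the columns of $g$ and $g^{-1}$ are within $C\epsilon$ of the simplex. Thus $|\det g^{-1}|\le1+C\epsilon$, and (∗∗) places $g$ within $C\epsilon$ of a permutation matrix. It follows that
$$d(\hat\Pi,\Pi)=\min_{\mathcal P}W_1(\nu,\mathcal P\hat\nu)\le C\epsilon.$$
Since $d\le2$ and $n_*\ge(1+\gamma)JM/C$, the upper bound follows.

**Step 4: the lower bound.** We combine Chebyshev moment matching (see Kong and Valiant, 2017) with the Fourier method of Diakonikolas et al. (2016). Take $B_l=B^\circ$, $r=\lceil2\gamma\rceil+2$ and $n=2rJM$. For $\phi\in\{0,\pi\}$, the numbers
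$$\zeta_k=\cos\big((2\pi k+\phi)/n\big),\qquad k\in[n],$$
are the roots, with multiplicity, of $T_n(\zeta)=\cos\phi$, where $T_n$ is the Chebyshev polynomial. Their power sums of order less than $n$ therefore do not depend on $\phi$.

Let $\Pi_\phi$ contain $m=\lfloor N/(2n)\rfloor$ copies of $(\frac12+\frac{\zeta_k}4,\frac12-\frac{\zeta_k}4,0,\dots,0)$ for each $k$. Make the other subjects pure, in proportions $K:K-1:\dots:1$ up to rounding. Both matrices lie in $\mathcal F_N$ for large $N$.

The two sets of angles interlace with spacing $\pi/n$. Exchanging the first two classes preserves each multiset of mixed rows, because $n$ is even. These rows are also bounded away from the vertices and from the other edges of the simplex. Hence $d(\Pi_0,\Pi_\pi)\ge1/(Cn)$.

Omit one response pattern, so that a table is a vector in $\mathbb Z^q$ with $q=(M+1)^J-1$. The pattern probabilities of a mixed subject are positive polynomials in $\zeta$ of degree at most $JM$. Its cumulants of order at most $r$ have degree at most $rJM<n$ in $\zeta$.

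Let $\varphi_\phi$ be the characteristic function of the table of one copy of the $n$ mixed subjects. Matching cumulants and positivity give, for some $a>0$,
$$|\varphi_0(t)-\varphi_\pi(t)|=O(\|t\|^{r+1}),\qquad|\varphi_\phi(t)|\le e^{-a\|t\|^2},\qquad t\in[-\pi,\pi]^q.$$
Consequently $|\varphi_0^m-\varphi_\pi^m|=O\big(m\|t\|^{r+1}e^{-a(m-1)\|t\|^2}\big)$. By Fourier inversion, the point probabilities of the two mixed tables differ by $O(N^{(1-r-q)/2})$.

By Hoeffding's inequality, both laws place all but $N^{-\omega(1)}$ of their mass within $\sqrt N\log N$ of their common mean. Their total variation distance is thus $O(N^{(1-r)/2}\log^qN)$. Adding the pure subjects cannot increase it.

Since $(r-1)/2\ge\gamma+\frac12$, the total variation distance for all $L$ layers tends to zero. Le Cam's two-point bound gives $\liminf\mathfrak R(\mathcal F_N)\ge1/(Cn)$, and $n\le6(1+\gamma)JM$.

The final assertion of the theorem follows by discarding layers when $\log L/\log N\to\infty$, and by passing to a subsequence with a finite limit otherwise. ∎
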